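\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Cheeger inequality with exponent $4/3$ for Lifted Metropolis-Hastings on graphs of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted Metropolis-Hastings (LMH) runs on two replicas of the state space, related by skew detailed balance. For the Curie-Weiss magnetization it is known to give a square root speed-up. We determine the speed-up that two replicas can guarantee on an arbitrary graph of bounded degree, with uniform target distribution. If the graph has $N$ vertices and conductance $\Phi$, then for every $\varepsilon>0$ some LMH chain moving along its edges mixes in $O(N^{\varepsilon}\Phi^{-4/3})$ steps. The exponent $4/3$ is optimal, because on the square grid every LMH chain needs at least a constant times $\Phi^{-4/3}$ steps. The corresponding exponent is $2$ for reversible chains and $1$ for liftings of unrestricted size. The upper bound is an existence result.
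\end{abstract}

\section{Introduction}

A reversible Markov chain explores its state space diffusively. If its conductance is $\Phi$, then Cheeger's inequality bounds its relaxation time by a multiple of $\Phi^{-2}$ \cite{SJ}, and on a path no reversible chain does better \cite{BDSX}. Diaconis, Holmes and Neal \cite{DHN} removed the square on the path by adding a direction variable. Turitsyn, Chertkov and Vucelja \cite{TCV} turned this device into a general scheme on two replicas of the state space, which is called \emph{Lifted Metropolis-Hastings (LMH)} in \cite{BR}. Bierkens and Roberts \cite{BR} proved that for the Curie-Weiss magnetization, at and above the critical temperature, the time scale of LMH is the square root of that of Metropolis-Hastings.

They point out that this agrees with the theory of Chen, Lov\'asz and Pak \cite{CLP}, according to which the best lifting mixes in time $\Phi^{-1}$, up to a logarithm. However, the liftings of \cite{CLP} remember a whole path of a multicommodity flow, whereas LMH remembers one bit. The smaller liftings of \cite{JSS} still enlarge the chain by a factor of about $\Phi^{-1}$. The effect of various design constraints is studied in \cite{ATS}. Acceleration results for samplers with richer velocity variables can be found in \cite{EL1,EL2,Dubail}. For two replicas, the general results of \cite{AL,GM} show that lifting cannot increase asymptotic variances by much, but they do not guarantee a gain. We know of no published bound with an exponent below $2$ for two replicas on general graphs of bounded degree.

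Our goal is to find the exponent which belongs to LMH. For the uniform distribution on graphs of bounded degree it turns out to be $4/3$.

\begin{center}
\begin{tabular}{|l||c|c|}\hline
 & mixing time attainable on every graph & exponent sharp on\\ \hline\hline
Reversible chains & $O(\Phi^{-2}\log N)$ & the path\\
LMH & $O(\Phi^{-4/3}N^{\varepsilon})$ (Theorem~\ref{thm:upper}) & the square grid (Theorem~\ref{thm:lower})\\
Arbitrary liftings & $O(\Phi^{-1}\log N)$ & every graph\\ \hline
\end{tabular}
\end{center}

So one direction variable beats the diffusive bound by a power whenever the conductance is polynomially small. On the other hand, the square root of \cite{BR} is already out of reach in two dimensions.

The exponent can be guessed on the $L\times L$ grid. Cover the grid by a winding channel of width $w$ and length $L^2/w$, and let the two replicas run along it in opposite directions. Crossing the channel by diffusion takes time $w^2$. The two times agree when $w=L^{2/3}$, and they then equal $L^{4/3}$. A general graph need not contain such a channel. We will build a substitute recursively, out of channels that are folded and channels that cross each other.

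Several tools come from the theory of graph routing: path-of-sets systems \cite{CC}, well-linked decompositions \cite{CKS}, the cut-matching game \cite{KRV} with the potential of \cite{AK}, and rerouting in the spirit of \cite{CHR}. The lower bound applies the circle packing argument of Spielman and Teng \cite{ST} to a planar graph formed by the streamlines of the chain.

\subsection{Outline}
Section~\ref{sec:prelim} gives definitions and the results that we quote. The main theorems are stated in Section~\ref{sec:main}. Section~\ref{sec:lanes} states the two propositions behind the upper bound. All proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(S,E)$ is a connected graph with $N\ge2$ vertices and maximum degree at most $\Delta$. We write $\partial A$ for the set of edges leaving $A$, and define the conductance by
\[ \Phi=\min_{0<|A|\le N/2}|\partial A|/|A| .\]
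For a non-negative array $w$ put $w[u]=\sum_{x,y}w(x,y)|u(x)-u(y)|^2$. The mass of a measure $\nu$ is $|\nu|$. Constants may depend on $\Delta$, except in Theorem~\ref{thm:lower} and its proof.

\subsection{Lifted Metropolis-Hastings}
Let $\pi$ be a positive probability distribution on $S$. An \emph{LMH chain} on $G$ is a transition matrix $T$ on $S\times\{+,-\}$ of the following form. It moves from $(x,\pm)$ to $(y,\pm)$, for $xy\in E$, with probability $T^{\pm}(x,y)$. It switches replica at $x$ with probability $T^{+-}(x)$ or $T^{-+}(x)$, and otherwise it holds. These probabilities satisfy
\begin{equation}\label{eq:skew}
\pi(x)T^+(x,y)=\pi(y)T^-(y,x),\qquad T^{+-}(x)-T^{-+}(x)=\sum_{y\ne x}\big(T^-(x,y)-T^+(x,y)\big).
\end{equation}
This is the class of \cite[Section 2.2]{BR}, with the general switching probabilities of Remark 2 there. The distribution $\frac12(\pi,\pi)$ is invariant, and $T^*=RTR$, where $R$ interchanges the replicas.

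The relaxation time $\trel$ is the least $n$ such that $\|T^nh\|_2\le\frac12\|h\|_2$ for all $h$ of mean zero. The mixing time $\tmix$ is the least $n$ at which the total variation distance to equilibrium is at most $\frac14$ from every initial state. For uniform $\pi$ we have $\tmix=O(\trel\log N)$. We write $h_\pm=h(\cdot,\pm)$ and $\cE(h)=\operatorname{Re}\langle h,(I-T)h\rangle$.

\subsection{Lanes}
A \emph{lane} consists of a flow $F\ge0$ on directed edges and two measures, the source $\sigma$ and the sink $\tau$, such that
\[ \lambda(x):=\sigma(x)+\sum_yF(y,x)=\tau(x)+\sum_yF(x,y)\qquad\text{for all }x.\]
Its \emph{flux} is $f=|\sigma|=|\tau|$ and its \emph{congestion} is $\max\lambda$. Components of the support without a source are discarded. Every weighted family of walks defines a lane.

The \emph{particle} of a lane starts at $X_{\rm in}\sim\sigma/f$. At $x$ it moves to $y$ with probability $F(x,y)/\lambda(x)$, and it stops with probability $\tau(x)/\lambda(x)$. If we add a vertex which emits $\sigma$ and absorbs $\tau$, the trajectory becomes an excursion of an irreducible chain with stationary measure $\lambda$. Hence the particle visits $x$ on average $\lambda(x)/f$ times, and it stops at a point $X_{\rm out}\sim\tau/f$. Its time reversal is the particle of the reversed lane.

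\subsection{Linked sets}
A set $X$ of vertices is \emph{$\alpha$-linked} in a subgraph $H$ if every cut $Z$ of $H$ satisfies $|\partial Z|\ge\alpha\min(|X\cap Z|,|X\setminus Z|)$. If the edges have weights, $|\partial Z|$ means total weight. We use four facts.
\begin{itemize}
\item[(L1)] If $X$ is $\alpha$-linked in $H$, then any two measures on $X$ of equal mass, with atoms at most $a$, are the source and sink of a lane in $H$ of congestion $O(a/\alpha)$. This is the max-flow min-cut theorem.
\item[(L2)] If $X$ is $\alpha$-linked for weights $w$, then one can simultaneously send $1/|X|$ units between all ordered pairs in $X$, with load $O(\alpha^{-1}\log N)\,w(e)$ on each edge $e$ \cite{LR}.
\item[(L3)] Given $X$, one can delete edges of total weight at most $|X|/2$ so that, in each remaining component, the points of $X$ are $(2\log_2N)^{-1}$-linked. To see this, delete violating cuts repeatedly and charge each to the side with fewer points of $X$.
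\end{itemize}
A \emph{path-of-sets system} of width $k$ is a sequence of disjoint connected subgraphs, called \emph{zones}, each with $k$ left and $k$ right terminals. In each zone the left terminals are $1$-linked, and they are joined to the right terminals by $k$ disjoint paths. The right terminals of a zone are matched to the left terminals of the next by $k$ \emph{interface edges}. Disjoint always means vertex-disjoint, unless we say otherwise.
\begin{itemize}
\item[(L4)] There is a constant $C$ such that, for $k,m\ge2$, every graph on $N$ vertices of treewidth at least $Ck(m\log N)^C$ contains a path-of-sets system of width $k$ with $m$ zones.
\end{itemize}
This is the strong path-of-sets theorem of Chekuri and Chuzhoy \cite{CC}, with the interiors of the connecting paths added to the preceding cluster.

\section{The exponent of Lifted Metropolis-Hastings}\label{sec:main}

\begin{theorem}\label{thm:upper}
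For all $\Delta$ and $\varepsilon>0$ there is a constant $C$ with the following property. Every connected graph with $N$ vertices, maximum degree at most $\Delta$ and conductance $\Phi$ carries an LMH chain for the uniform distribution such that
\[ \max(\trel,\tmix)\le CN^{\varepsilon}\Phi^{-4/3}.\]
\end{theorem}

The lower bound needs neither bounded degrees nor a uniform target.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that every LMH chain on a planar graph, for any target $\pi$, satisfies
\[ \min(\trel,\tmix)\ge c\,\big(\max_x\pi(x)\big)^{-2/3}.\]
\end{theorem}

The $L\times L$ grid has $N=L^2$ and $\Phi$ of order $1/L$, so we obtain the following.

\begin{corollary}
On the square grid every LMH chain for the uniform distribution has $\min(\trel,\tmix)\ge c\,\Phi^{-4/3}$. Hence for $\Delta\ge4$ the exponent in Theorem~\ref{thm:upper} cannot be lowered.
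\end{corollary}

\begin{remark}
Consider two independent Curie-Weiss models with $n$ spins each. The pair of magnetizations lives on a square grid. By Stirling's formula its largest atom is $O(n^{-1})$ for $\beta<1$, and $O(n^{-3/2})$ at the critical point. Any LMH chain on this grid therefore needs at least a constant times $n^{2/3}$, respectively $n$, steps. For a single copy the time scales found in \cite{BR} are $n^{1/2}$ and $n^{3/4}$.
\end{remark}

\begin{remark}
The chain in Theorem~\ref{thm:upper} depends on the whole graph, and we give no efficient way of computing it. It is a lifting of the reversible chain with off-diagonal entries $\frac12(T^++T^-)$, which in general is not simple random walk. We do not know whether the theorem extends to arbitrary targets and degrees, or whether $N^\varepsilon$ can be replaced by a power of $\log N$.
\end{remark}

\section{Mixing lanes}\label{sec:lanes}

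The forward replica will follow a lane and the backward replica its reversal. We need a lane of large flux whose particle forgets where it started. Let $0<\theta\le1$. A lane is \emph{$(\theta,\delta)$-mixing} if
\[ \cL(\varphi):=\E\Var\big(\varphi(X_{\rm in})\mid X_{\rm out}\big)\ \ge\ \theta\big(\Var\varphi(X_{\rm in})-\delta\big)\qquad\text{for all }\varphi:S\to[-1,1].\]

\begin{proposition}\label{prop:lane}
Let $1/\kappa\ge10$ be an integer. There is $m=N^{o(1)}$, depending only on $N$ and $\kappa$, such that the following holds for large $N$. Every path-of-sets system in $G$ of width $k$ with $m$ zones contains a $(\theta,\frac1{100})$-mixing lane of congestion at most $N^{7\kappa}$ and flux $f\le k$, with
\[ f\theta\ge N^{-6\kappa}\,k\,(k/N)^{1/3}.\]
The lane lies in a run of consecutive zones, and its sink is on the right terminals of the last of these.
\end{proposition}

The second proposition turns a lane into a Markov chain. Suppose that the sink is supported on a set $X$, and cut the trajectory of the particle into \emph{segments} at its visits to $X$. Let $\cM(x,y)$ be $f$ times the expected number of segments from $x$ to $y$.

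\begin{proposition}\label{prop:chain}
Suppose that a lane has congestion at most $\Lambda$, that $\sigma(x)\ge\gamma>0$ for all $x\in S$, and that
\[ \cM[u]\ge\gamma\min_a\sum_x|u(x)-a|^2\qquad\text{for all }u.\]
Then $G$ carries an LMH chain for the uniform distribution with $\trel=O(\Lambda/\gamma)$.
\end{proposition}

To prove Proposition~\ref{prop:lane} we divide the graph into nested tubes. The thinnest tubes mix weakly by diffusion. Inside a thicker tube, the thinner ones are first folded into series. This lowers the flux and raises $\theta$ by the same factor. The lower flux leaves enough room for the resulting channels to cross, and crossings make them act as a single channel.

\section{Proofs}\label{sec:proofs}

\subsection{Composition of lanes}

Disjoint lanes are \emph{in series} if a matching of edges carries the sink of each to the source of the next. Together they form one lane, of which they are the stages.

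\begin{lemma}\label{lem:series}
\begin{itemize}
\item[(i)] The reversal of a $(\theta,\delta)$-mixing lane is $(\theta/2,\delta)$-mixing.
\item[(ii)] If $z\le1/\theta$ of the stages of a series are $(\theta,\delta)$-mixing, then the series is $(z\theta/2,\delta)$-mixing.
\item[(iii)] Suppose that one stage is a disjoint union of $(\theta,\delta)$-mixing lanes, and let $I$ be the index of the one taken by the particle. Then $\cL(\varphi)\ge\theta\big(\E\Var(\varphi(X_{\rm in})\mid I)-\delta\big)$ whenever $|\varphi|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\Gamma\varphi=\E[\varphi(X_{\rm in})\mid X_{\rm out}]$. Given $|\psi|\le1$, put $\varphi=\Gamma^*\psi$ and $\ell=\|\psi\|^2-\|\varphi\|^2$. Since $(I-\Gamma\Gamma^*)^2\ge0$,
\[ \ell\ge\|\varphi\|^2-\|\Gamma\varphi\|^2\ge\theta(\Var\psi-\ell-\delta).\]

(ii) Let $\varphi_i$ be the conditional expectation of $\varphi(X_{\rm in})$ given the point of entry into stage $i$. By the Markov property, $\cL(\varphi)=\sum_i\cL_i(\varphi_i)$ and $\Var\varphi_i\ge\Var\varphi-\cL(\varphi)$. Hence $\cL(\varphi)\ge z\theta(\Var\varphi-\cL(\varphi)-\delta)$.

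(iii) For the stage $i$ in question, $\cL_i(\varphi_i)\ge\theta(\E\Var(\varphi_i\mid I)-\delta)$. Moreover $\E\Var(\varphi\mid I)=\sum_{l<i}\cL_l(\varphi_l)+\E\Var(\varphi_i\mid I)$.
\end{proof}

The next lemma is a version of the cut-matching game.

\begin{lemma}\label{lem:game}
Let $\mu$ be a distribution on at most $N$ points. In round $i$ we name a function $\varphi_i$. An opponent replies with a quadratic form $A_i=w_i[\,\cdot\,]$, $w_i\ge0$, such that $A_i\le\Var_\mu$ and $A_i(\varphi_i)\ge\frac1{18}\Var_\mu\varphi_i$. We can force $A_1+\dots+A_r\ge\Var_\mu$, where $r=\lceil C\log^2N\rceil$.
\end{lemma}

\begin{proof}
Regard the forms as operators $0\le A_i\le I$ on the mean zero functions. Put $H_i=A_1+\dots+A_i$ and $\varrho=e^{-H_{i-1}}/\tr e^{-H_{i-1}}$. Let $\varphi$ be a centred Gaussian function with covariance $\varrho$. By the Paley-Zygmund inequality, $\Var_\mu\varphi\ge\frac12$ with probability at least $\frac1{12}$. With probability more than $\frac{11}{12}$, every $(\varphi(x)-\varphi(y))^2$ is at most $C\log N$ times its mean. Name a function with both properties. Then $\tr(\varrho A_i)\ge c/\log N$. The Golden-Thompson inequality and $e^{-A_i}\le I-A_i/2$ give $\tr e^{-H_r}\le N(1-c/(2\log N))^r\le e^{-1}$. So $H_r\ge I$.
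\end{proof}

\subsection{Proof of Proposition~\ref{prop:lane}}

We work in the graph formed by the zones and the interface edges. Set
\[ J=\kappa^{-2},\quad K=e^{\sqrt{\log N}},\quad M=\lceil e^{(\log\log N)^2}\rceil,\quad d_0=\lceil J\sqrt{\log N}\rceil+2,\quad m=M^{d_0},\]
and define $Y\le N^{1/J}$ by $Y^J=N^\kappa(N/k)^{1/3}$.

We write $a\lesssim b$ if $a\le K^{O(1)}b$. The implied constant in a conclusion may depend on $\Delta$, on $\kappa$ and on the implied constants in the hypotheses. Such dependencies will be nested only $O(J)$ times.

\subsubsection{A stable hierarchy of tubes}

A \emph{hierarchy} consists of the following data:
\begin{itemize}
\item a run of $M^d$ consecutive zones, where $0\le d\le d_0$;
\item a non-empty family $\cW$ of disjoint paths, called \emph{wires}, which go from left terminals of the first zone to right terminals of the last and cross each interface once;
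\item sets of edges $E_1\subset\dots\subset E_J$ which the wires do not use.
\end{itemize}
Let $B\ge1$ be the least number such that $|\cW|\ge k/B$ and $|E_j|\le BY^j|\cW|$ for all $j$. The components left after deleting $E_j$ are the \emph{$j$-tubes}, and $s_j$ is the largest number of wires in a $j$-tube. We put $E_0=\emptyset$ and $s_0=|\cW|$.

Fix a hierarchy which minimizes
\[ s_1\cdots s_J\,B^{J/\kappa}K^{-d}.\]
Comparison with $k$ wires through all zones and $E_J=\emptyset$ gives $B^{J/\kappa}K^{d_0-d}\le N^J$. So $B\le N^\kappa$ and $d\ge2$. Divide the run into $M$ \emph{slices} of $M^{d-1}$ zones. In each slice a wire has a left end and a right end. Put $\rho_0=1$ and $\rho_j=BY^j$ for $j\ge1$. A family of paths is \emph{dense} if it has $\gtrsim|\cW|$ members.

\begin{lemma}[Stability]\label{lem:stable}
Let $j\ge1$. Let $\cX$ be a dense family of disjoint paths across a slice, which start at left ends of wires, cross each interface once and avoid $E_J$. Let $E'$ be a set of $\lesssim\rho_j|\cW|$ edges which they also avoid. Then some component of the slice minus $E_j\cup E'$ contains $\gtrsim s_j$ paths of $\cX$.
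\end{lemma}

\begin{proof}
Form a hierarchy on the slice with wires $\cX$, adding $E'$ to $E_i$ for $i\ge j$. Its parameters satisfy $d'=d-1$, $B'\lesssim B$ and $s_i'\le s_i$ for all $i$. Minimality gives $s_j'\gtrsim s_j$.
\end{proof}

For $j=0$ and $E'=\emptyset$ the conclusion is trivially true.

For $0\le j<J$ put $D_j=s_j/s_{j+1}$ and $y_j=\rho_{j+1}/\rho_j$. Call the level $j$ \emph{steep} if $D_j\ge N^\kappa$. Let $z_j=1$ if $j$ is steep, and $z_j=\min(y_j,D_j)$ otherwise. Define
\[ f_J=s_J,\quad f_j=f_{j+1}\max(1,D_j/y_j),\qquad\theta_J=1/\rho_J,\quad\theta_j=z_j\theta_{j+1},\qquad\delta_j=r^{-j}/100,\]
with $r$ from Lemma~\ref{lem:game}, and let $\Lambda=N^{6\kappa}$. Then $f_j\le s_j$ and $\theta_j\le1$. Passing from $j+1$ to $j$ multiplies $f\theta$ by $D_j$, or by at least $D_j/y_j$ if $j$ is steep. There are at most $1/\kappa$ steep levels, so
\begin{equation}\label{eq:total}
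f_0\theta_0\ge\frac{|\cW|}{\rho_J\,BY^{1/\kappa}}\ge N^{-5\kappa}\,k\,(k/N)^{1/3}.
\end{equation}

\subsubsection{Devices}

A \emph{device of level $j$} is a structure that lies in one $j$-tube and in a run of consecutive slices. It is entered and left through ends of wires at the two extremities of the run. It is \emph{built on} $\cX\subset\cW$ if all these wires belong to $\cX$. A type of device is \emph{abundant} if, for every dense $\cX\subset\cW$, one can be built on $\cX$ in any run of a prescribed length. Devices can be prolonged along their wires. All lengths below are $(\log N)^{O(1)}\le M$, and we do not record them. There are three basic types.
\begin{itemize}
\item A \emph{router} is a subgraph of one slice which contains $\gtrsim s_j$ designated wires, and in which the set of all their ends is $K^{-O(1)}$-linked.
\item A \emph{core} is a lane from left to right with flux $f_j$ and congestion $\lesssim\Lambda$, which is $(\theta,\delta_j)$-mixing for some $\theta\gtrsim\theta_j$. We may always assume $\theta\le\theta_j$.
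\item A \emph{hub} is a router, a core and a router, in this order. The core is built on $\gtrsim s_j$ wires common to both routers, which we call the wires of the hub.
\end{itemize}
We show by downward induction on $j$ that \emph{cores of level $j$ are abundant}. By \eqref{eq:total}, the case $j=0$ is Proposition~\ref{prop:lane}. Since lanes can be rescaled, flux $\gtrsim f_j$ is enough. If $s_j\le\Lambda$, then a single wire is a core, so we may always assume $s_j>\Lambda$.

\begin{lemma}\label{lem:abundant}
\begin{itemize}
\item[(i)] Routers of every level are abundant.
\item[(ii)] Take a sequence of $(\log N)^{O(1)}$ types from a fixed finite list of abundant types of level $j$. Then the following device is abundant: devices of these types in order, with a router before and after each, where each device is built on $\gtrsim s_j$ wires common to its two neighbouring routers. In particular, if cores are abundant then so are hubs.
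\item[(iii)] Suppose that hubs of level $j+1$ are abundant. Every dense $\cX$ has a dense subset $\cX'$ such that, in each $(j+1)$-tube meeting $\cX'$, the wires of $\cX'$ are those of a hub built on $\cX$ in a given run. Moreover, a \emph{row} of $\gtrsim D_j$ such hubs, in distinct $(j+1)$-tubes, is an abundant device of level $j$. The same holds for routers of level $j+1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $j=0$ take the whole slice. For $j\ge1$ apply (L3) to the left ends of $\cX$ in the slice minus $E_j$. At least half of $\cX$ stays intact, and Lemma~\ref{lem:stable} gives a component with $\gtrsim s_j$ intact wires. A cut with $x$ edges separates the two ends of at most $x$ wires. So the right ends can be included at the cost of a constant factor.

(ii) In each slice intended for a router, use (i) repeatedly to cover all but $|\cX|/K$ wires of $\cX$ by disjoint sets, each being the set of wires of some router. These sets have size at least $s_j/L$ for some $L\lesssim1$, so a tube contains at most $L$ of them. For two successive router slices, call the intersections of these sets \emph{classes}. The classes of size less than $s_j/(KL^2)$ contain at most $|\cX|/K$ wires in total. The same is true of the classes on which the required device cannot be built. Indeed, otherwise we could take the largest such class in each tube and obtain a dense set on which it cannot be built. So some wire avoids all exceptional sets. Use the routers and classes containing this wire.

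(iii) Build hubs one at a time on the wires of $\cX$ in tubes not yet used, until the used tubes contain half of $\cX$. This gives at least $|\cX|/(2s_{j+1})$ hubs, whose wires form a dense set $\cX'$. By Lemma~\ref{lem:stable} some $j$-tube contains $\gtrsim s_j$ wires of $\cX'$, and therefore $\gtrsim D_j$ of the hubs.
\end{proof}

\subsubsection{Diffusion in the thinnest tubes}

\begin{lemma}\label{lem:base}
Cores of level $J$ are abundant.
\end{lemma}

\begin{proof}
Write $\theta=\theta_J\le N^{-\kappa}$, $\delta=\delta_J$ and $L=\lceil8\delta^{-1}\log N\rceil$. We repeatedly cut a slice, with $E_J$ removed, into pieces that carry lanes. Initially there is one piece, with unit flow along each wire of $\cX$.

In each round, add flow $1/L$ in both directions on every edge of an active piece, except on interface edges. Split the piece into the components of the support of its flow, and discard those without flux. Retire the components whose lane is $(\theta,\delta)$-mixing or has flux at most $1$.

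Consider a remaining piece, with $n$ vertices and flux $f$. There is a function $|\varphi|\le1$ with $\Var\varphi(X_{\rm in})>\delta$ and $\cL(\varphi)<\theta$. Let $u(x)$ be the mean of $\varphi$ at the end of the reversed particle started at $x$. Along the reversed trajectory, the values of $u$ followed by $\varphi(X_{\rm in})$ form a martingale whose increments have total variance $\cL(\varphi)$. By Doob's inequality its range has expected length at most $4\sqrt\theta$. Also $F[u]\le f\theta$. By Cauchy-Schwarz, the sum of $|u(x)-u(y)|$ over the non-interface edges of the piece is $O(\sqrt{nLf\theta})$.

The mean distance of $\varphi(X_{\rm in})$ from its median is at least $\delta/2$. So the thresholds $a\in[-1,1]$ which leave probability at least $\delta/8$ on both sides have Lebesgue measure at least $\delta/2$. By Markov's inequality one of them has two further properties. The cut $\{u>a\}$ has $O(\sqrt{nLf\theta}/\delta)$ non-interface edges, and the martingale takes values on both sides of $a$ with probability $O(\sqrt\theta/\delta)$. Cut the piece there. Give each side the lane formed by the trajectories whose martingale stays on that side. Each new lane is dominated by the old one and has flux at most $(1-\delta/8)f$.

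After $L+1$ rounds no piece is active. Only a fraction $o(1)$ of the flux has been lost, and all congestions are $O(1)$. Since $m\le N^\kappa$ and $\rho_J^3\ge N/|\cW|$, the number of edges cut is at most
\[ mk+O\Big(L\delta^{-1}\sqrt{NL|\cW|\theta}\Big)\lesssim\rho_J|\cW|.\]
By Menger's theorem, a retired piece of flux $f$ contains $\lceil f/C\rceil$ disjoint paths from its source to its sink along the flow. They cross interfaces only forwards, and all these paths together form a dense family. By Lemma~\ref{lem:stable} some piece has $\lceil f/C\rceil\gtrsim s_J$. As $s_J>\Lambda$, its flux exceeds $1$, so its lane is mixing.
\end{proof}

\subsubsection{Folding}

Now fix $j<J$ and suppose that cores, and hence hubs, of level $j+1$ are abundant. We drop the index from $D_j$, $y_j$ and $z_j$.

A \emph{channel} is a subgraph with a left port and a right port, each consisting of $\gtrsim s_{j+1}$ wire ends, which has the following property. Any measures of mass $f_{j+1}$ on the two ports, with atoms $\lesssim\Lambda$, are joined inside the subgraph by a lane of congestion $\lesssim\Lambda$ that is $(\theta,\delta_{j+1})$-mixing with $\theta\gtrsim\theta_j$. If $j$ is steep then $\theta_j=\theta_{j+1}$, and every hub is a channel by (L1) and Lemma~\ref{lem:series}.

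A \emph{bundle} is a family of disjoint paths.

\begin{lemma}\label{lem:bundle}
Let $A_1,\dots,A_n,A'_1,\dots,A'_{n'}$ be disjoint sets of wire ends of a router, each of size at least $\psi\ge N^{\kappa/2}$. Let $n_l\in\{1,2,3\}$ have sum $n$. Then one can assign the $A_i$ to the $A_l'$, with $n_l$ of them assigned to $A'_l$, and join each $A_i$ to its $A'_l$ by a bundle of $\gtrsim\psi/n^2$ paths, all bundles being disjoint.
\end{lemma}

\begin{proof}
By (L1) there are an integer $q\gtrsim\psi$ and a lane of congestion at most $1$ with source mass $q$ on each $A_i$ and sink mass $n_lq$ on $A'_l$. Integrality of flows gives disjoint paths with the same totals. Split the paths ending in $A'_l$ into $n_l$ groups of size $q$. The numbers of paths from the $A_i$ to the groups form $q$ times a doubly stochastic matrix. This matrix is a mixture of at most $n^2$ permutation matrices, and we take the one of largest weight.
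\end{proof}

\begin{lemma}[Folding]\label{lem:fold}
Suppose that $j$ is not steep and $s_j>\Lambda$. Then a row of $\gtrsim D/z=\max(1,D/y)$ disjoint channels is an abundant device of level $j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:abundant} we may take a row of $n_0$ hubs, where $D\lesssim n_0\le D$, with $C\log N$ rows of $n_0$ routers of level $j+1$ on each side. Successive rows are separated by routers of level $j$. If $\min(z,n_0/300)<2$, then $z\lesssim1$ and the hubs are already channels. Otherwise let $z'=\lfloor\min(z,n_0/300)\rfloor\gtrsim z$.

A \emph{train} is a sequence of disjoint hubs and routers of level $j+1$, in which each member is joined to the next by a bundle of $\gtrsim s_{j+1}/D^4$ paths. Note that $s_{j+1}/D^4\ge N^\kappa$. The length of a train is its number of hubs, and the train is \emph{long} if its length is at least $z'$. We maintain $n$ disjoint trains which together contain all the hubs. Each has length less than $3z'$, begins in the current left row and ends in the current right row. In particular $n\ge n_0/(3z')\ge100$. Initially each hub is a train. While fewer than $n/100$ trains are long we perform the following round, which uses two new rows on each side.

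On each side, use Lemma~\ref{lem:bundle} to join the trains to routers of the next row. Each router used receives three bundles, except that one may receive fewer. These bundles have $\gtrsim s_{j+1}/D^2$ paths. A router can simply pass its bundles on to its far side along its wires. A router with three bundles $a,b,c$ has other options. Apply Lemma~\ref{lem:bundle} inside it, with sources $a,b$ and with $c$ and the far side as targets. This connects $c$ to one of $a,b$ and passes the other on. As $c$ is arbitrary, the graph of pairs that can be connected in this way has no isolated vertex. So it has a vertex of degree two.

For each full router on the right choose such a train $b$. If the left router of $b$ is full, choose a train $c$ to which $b$ can be connected there. Then choose $a\ne c$ to which $b$ can be connected on the right. We propose to form the single train which runs through $a$ forwards, $b$ backwards and $c$ forwards. Every train and every router occurs in at most three proposals. At least $n/3-3-3n/100\ge n/4$ proposals involve no long train. Each shares a train or router with at most eight others, so we can carry out $n/36$ of them simultaneously. All other routers pass their bundles on.

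Finally, use Lemma~\ref{lem:bundle} to join each bundle that was passed on to a router of its own in the following row. Paths which have not been continued are discarded. All bundles still have $\gtrsim s_{j+1}/D^4$ paths. The new end routers have $\gtrsim s_{j+1}$ wires, so the losses of successive rounds do not accumulate.

Each round reduces $n$ by a constant factor. After $O(\log N)$ rounds there are therefore at least $n_0/(300z')\gtrsim D/z$ long trains. Send flux $f_{j+1}$ through a long train, uniformly over each bundle and by (L1) in each router. The congestion is $\lesssim\max(\Lambda,D^4)=\Lambda$. Since $z'\theta_{j+1}\le\theta_j\le1$, Lemma~\ref{lem:series}(i) and (ii) show that the train is a channel.
\end{proof}

\subsubsection{Crossing}

\begin{lemma}\label{lem:cross}
The following device of level $j$, called a \emph{crossing}, is abundant. It lies in one slice and has sets of wires $\cX_1,\dots,\cX_n$ in distinct $(j+1)$-tubes, where $n\gtrsim D/y$. Whenever some indices are coloured red and equally many blue, it contains a lane of congestion $\lesssim1$ such that:
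\begin{itemize}
\item the source consists of mass $s_{j+1}$ on the left ends of each coloured $\cX_i$;
\item the sink consists of mass $2s_{j+1}$ on the right ends of each blue $\cX_i$;
\item a particle which starts in a blue $\cX_i$ also stops in $\cX_i$.
\end{itemize}
\end{lemma}

\begin{proof}
In the slice minus $E_j$, give weight $1/\rho_j$ to the edges of $E_{j+1}$ and weight $1$ to the others. Apply (L3) to the left ends of $\cX$. This deletes a set $E'$ of at most $\rho_j|\cW|$ edges and leaves half of $\cX$ intact. For $j=0$ the left ends are already $1$-linked, and we take $E'=\emptyset$. Call the resulting components \emph{pieces}. Call the components obtained by also deleting $E_{j+1}$ \emph{cells}.

By Lemma~\ref{lem:stable} at level $j+1$, applied to the wires in small cells, there is an integer $q\gtrsim s_{j+1}$ such that half of the intact wires lie in cells with at least $q$ intact wires. Keep one such cell in each $(j+1)$-tube which has one, and keep $q$ of its wires. The kept wires form a dense set. Since $|E_{j+1}|\le\rho_{j+1}|\cW|$, half of them lie in pieces with $\lesssim\rho_{j+1}$ edges of $E_{j+1}$ per kept wire. By Lemma~\ref{lem:stable} at level $j$, one of these pieces has $\gtrsim s_j$ kept wires, and hence $n_0\gtrsim D$ kept cells. Let $Q$ be the set of left ends of its kept wires.

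By (L2), each $x\in Q$ has a random path to a uniform point of $Q$, such that the total expected load on an edge is $\lesssim$ its weight. Averaged over $x$, the expected number of edges of $E_{j+1}$ on the path is therefore at most some $y'$ with $1\le y'\lesssim\rho_{j+1}/\rho_j=y$.

Select each kept cell independently with probability $p=1/(100y')$. A path is \emph{valid} if it meets no selected cell other than the one in which it starts. Call $x$ \emph{good} if its path is valid with probability at least $\frac34$. Call a selected cell good if at least half of its points in $Q$ are good. A path changes cell only along $E_{j+1}$. So, by Markov's inequality, the expected number of good cells is at least $pn_0(1-8py')\gtrsim D/y$. Fix a selection with at least this many, and let the $\cX_i$ be the kept wires of the good cells.

For good points $x$ and $x'$, the endpoint distributions of their valid paths overlap in mass at least $\frac12$. Joining paths with a common endpoint gives a unit flow of walks from $x$ to $x'$. Its load is at most twice that of the paths of $x$ and $x'$, and it meets no selected cell except theirs.

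Given a colouring, pair the red cells with the blue cells. For each pair, match $\lceil q/2\rceil$ good points of the red cell with good points of the blue cell. Send $\frac12$ unit from each of these red points to its partner, and from there along the partner's wire to its right end. The total congestion is $\lesssim1$.

Now modify the walks bound for a given blue cell one after another, splitting weights when necessary. As soon as a walk meets a kept wire of that cell which is not yet full, divert it along this wire to the right end. A wire is \emph{full} once weight $1$ has been diverted onto it. This adds at most $1$ to the congestion. The total weight is at most $q/2$, so at least $q/2$ wires never become full, and no flow leaves such a wire before its right end. Spread the blue cell's own source, of mass $\frac12\lceil q/2\rceil$, over these wires. A particle starting on one of them has to follow it. Rescaling completes the proof.
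\end{proof}

\subsubsection{The induction step}

Suppose first that $D\le K^Cy$, where $C$ is a sufficiently large constant. Then $f_{j+1}\gtrsim f_j$, so a single channel yields a core of level $j$. This channel is a hub if $j$ is steep, and is given by Lemma~\ref{lem:fold} otherwise.

Now let $D>K^Cy$. A \emph{stage} consists of a crossing with an even number $n\ge2$ of sets, $n\gtrsim D/y$, together with $n$ disjoint channels before it and $n$ after it. The ends of $\cX_i$ must be attached to the ports of the $i$-th channel on each side.

Stages are abundant. Indeed, apply the first part of Lemma~\ref{lem:abundant}(iii) successively in the runs to the left and to the right of a slice. Apply Lemma~\ref{lem:cross} in the slice to the resulting dense set. This gives a crossing with a hub on both sides of every $\cX_i$, which is a stage if $j$ is steep. Otherwise use Lemma~\ref{lem:abundant}(ii) to put this device between two rows from Lemma~\ref{lem:fold}. Keep $n\le D$ members of each row, and join the channels to the hubs by Lemma~\ref{lem:bundle}. A channel joined to a hub in this way is again a channel.

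By Lemma~\ref{lem:abundant}(ii), take $r$ stages with the same $n$, separated by routers. We construct a lane of flux $nf_{j+1}\gtrsim f_j$ through them, from left to right. At the entrance of each stage, the preceding router delivers flux $f_{j+1}$ uniformly to the port of each channel. The lane then passes through these channels, through the crossing (rescaled), and with flux $2f_{j+1}$ through each blue channel after it. The colourings are chosen by playing the game of Lemma~\ref{lem:game}, with $\mu$ the law of $X_{\rm in}$.

Let $\varphi$ be the function named for the current stage. Let $I$ and $I'$ be the channels taken before and after the crossing. The numbers $a_i=\E[\varphi(X_{\rm in})\mid I=i]$ do not depend on the current colouring. Let $a$ be their median. Of the upper and lower halves, colour blue the one with the larger sum of $(a_i-a)^2$, and colour the other red. Define
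\[ V(\psi)=\E\Var(\psi(X_{\rm in})\mid I),\qquad V'(\psi)=\E\Var(\psi(X_{\rm in})\mid I'),\qquad A=\tfrac12(V+V').\]
Then $A$ is of the form $w[\,\cdot\,]$, and $A\le\Var_\mu$. Given $I'=i$, the index $I$ equals $i$ with probability $\frac12$ and is red otherwise. So $\Var(a_I\mid I'=i)\ge\frac14(a_i-a)^2$, and
\[ V(\varphi)+V'(\varphi)\ge\tfrac12\E\Var(a_I\mid I')\ge\tfrac18\Var a_I=\tfrac18\big(\Var_\mu\varphi-V(\varphi)\big).\]
Hence $A(\varphi)\ge\frac1{18}\Var_\mu\varphi$, and $A$ is a legal reply.

By Lemma~\ref{lem:series}(iii), the completed lane satisfies $\cL(\psi)\ge\theta(A_i(\psi)-\delta_{j+1})$ for all $i\le r$ and $|\psi|\le1$, where $\theta\gtrsim\theta_j$. Summing over $i$ shows that it is $(\theta/r,\delta_j)$-mixing. So it is a core of level $j$. This completes the induction and proves Proposition~\ref{prop:lane}. \qed

\subsection{From lanes to Markov chains}

\begin{proof}[Proof of Proposition~\ref{prop:chain}]
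Rescale so that $\Lambda=\frac12$, and put
\[ T^+(x,y)=F(x,y),\qquad T^-(x,y)=F(y,x),\qquad T^{+-}=\tau,\qquad T^{-+}=\sigma.\]
This satisfies \eqref{eq:skew} and holds with probability $1-\lambda\ge\frac12$. We use norms with respect to counting measure, and we allow complex functions.

Let $h$ be a function on $S\times\{+,-\}$, and let $g=((T-I)h)_+$. Follow $h_+$ along the particle, with a last step to $h_-$ when it stops. This process has drift $g/\lambda$. The total variance of its martingale part, multiplied by the flux $f$, is at most $2\cE(h)$. Let $\Sigma$ be the sum of $|g|/\lambda$ along the trajectory. The function $v(x)=\E_x\Sigma$ solves $\lambda v-Fv=|g|$, so
\[ \langle v,|g|\rangle=\tfrac12F[v]+\tfrac12\sum(\sigma+\tau)v^2\ge\tfrac\gamma2\|v\|^2.\]
Hence $f\,\E\Sigma^2\le2\langle v,|g|\rangle\le4\|g\|^2/\gamma$. Orthogonality of martingale increments now gives $\cM[h_+]\le4\cE(h)+8\|g\|^2/\gamma$. We also have $\gamma\|h_+-h_-\|^2\le2\cE(h)$. For $h$ of mean zero it follows that
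\begin{equation}\label{eq:coercive}
\gamma\|h\|^2\le C\big(\cE(h)+\|(T-I)h\|^2/\gamma\big).
\end{equation}

Next let $h$ have mean zero and norm $1$. Let $|z|=1$, and suppose that $e=\|(T-z)h\|\le\gamma/8$. Laziness gives $\cE(h)\le1-\|Th\|^2\le2e$. Therefore $1-\operatorname{Re}z\le3e$ and $\langle Rh,h\rangle=1-\|h_+-h_-\|^2\ge\frac12$. By skew detailed balance $\langle Rh,Th\rangle$ is real, so $|\operatorname{Im}z|\le2e$. Thus $\|(T-I)h\|\le6e$, and \eqref{eq:coercive} yields $e\ge c\gamma$. So $\|(T-z)h\|\ge c\gamma\|h\|$ on the whole unit circle, for all $h$ of mean zero.

We finish with a discrete version of the argument of Wei \cite{Wei}. Let $\chi_n=\max(0,\min(n,2l-n))$ and $u_n=\chi_nT^nh$. Then $u_{n+1}-Tu_n=(\chi_{n+1}-\chi_n)T^{n+1}h$, and Parseval's identity gives
\[ (c\gamma)^2\,\frac{l^3}3\,\|T^lh\|^2\le(c\gamma)^2\sum_n\|u_n\|^2\le2l\|h\|^2.\]
Hence $\trel=O(1/\gamma)$.
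\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\kappa\le\varepsilon/20$ as in Proposition~\ref{prop:lane}. Sending $1/N$ from every vertex to the root of a spanning tree, and applying Proposition~\ref{prop:chain}, gives a chain with $\trel=O(N)$. This suffices if $N$ is bounded or if $\Phi N\le N^{2\kappa}$. So assume that neither is the case.

We first need a path-of-sets system which can be reached from the whole graph. The proof adapts the deletable edge argument of \cite{Chuzhoy}.

\begin{lemma}\label{lem:rooted}
$G$ contains a path-of-sets system with $m+2$ zones and width $k\ge\Phi N^{1-\kappa}$ which has the following property. Let $X$ be the set of right terminals of any zone but the last, and let $\gamma\le k/N$. Then there is a lane in $G$ of congestion $O(1)$, with source $\gamma$ at every vertex, with sink in $X$, and with no flow leaving $X$.
\end{lemma}

\begin{proof}
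Cut a spanning tree into connected groups of size between $\lceil1/\Phi\rceil$ and $(\Delta+1)\lceil1/\Phi\rceil$. Let $Q$ contain one vertex of each group. Suppose that a cut has $x$ edges and at least $n$ points of $Q$ on each side. Then each side contains at least $n-x$ whole groups, so $x\ge n-x$. Thus $Q$ is $\frac12$-linked.

Let $G_0$ be an edge-minimal spanning subgraph which preserves, for every $Q'\subset Q$, the value of
\begin{equation}\label{eq:val}
\min_Z\big(|\partial Z|+|Q'\triangle(Z\cap Q)|\big).
\end{equation}
Then $Q$ is $\frac12$-linked in $G_0$. Balanced separators of $Q$ therefore have size at least $c|Q|$, and $G_0$ has treewidth at least $c\Phi N$. Apply (L4) in $G_0$, and let $X'$ be the left terminals of the zone following $X$.

Taking boundaries in $G_0$, put $b(A)=|\partial A|+|A\cap Q|$. We claim that $|A\cap X'|\ge k/2$ implies $b(A)\ge k/4$. Let $A$ be a minimal counterexample. No point of $X'$ is isolated, so $A$ contains an edge. By minimality of $G_0$, this edge lies in $\partial Z$ for a minimizer $Z$ of some instance of \eqref{eq:val}. The complement of $Z$ is a minimizer for $Q\setminus Q'$. For $Z'\in\{Z,S\setminus Z\}$, optimality gives
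\[ |\partial Z'|\le|\partial(Z'\setminus A)|+|Z'\cap A\cap Q|.\]
Combining this with $|\partial(A\setminus Z')|+|\partial(Z'\setminus A)|\le|\partial A|+|\partial Z'|$, we find $b(A\setminus Z')\le b(A)<k/4$. One of the two proper subsets $A\setminus Z'$ contains at least $k/4$ points of $X'$. Since $X'$ is $1$-linked, it then contains at least $k/2$. This contradicts the choice of $A$.

By the claim and the max-flow min-cut theorem, there are $\lceil k/4\rceil$ edge-disjoint paths from distinct points of $Q$ to $X'$. In particular $k\le4\Phi N$. Extend the paths to $X$ and share the flux $\gamma N$ equally among them. Feed each path uniformly from its group, along the tree. This requires at most $4\Phi$ at each vertex. As $S$ is $\Phi$-linked and $\gamma\le4\Phi$, (L1) supplies this demand from the uniform source. Finally, stop all walks at their first visit to $X$.
\end{proof}

Apply Proposition~\ref{prop:lane} to the first $m$ zones, and prolong the lane through one more zone along $k$ disjoint paths. Denote the result by $(F,\sigma,\tau)$. Its sink lies on the right terminals $X$ of that zone, and no flow leaves $X$. Let $U$ be the next zone, and put
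\[ \delta=\tfrac1{100},\qquad g=f\theta/2,\qquad\gamma=g\delta/(4N).\]

\emph{Step 1: adding a source at every vertex.} Let $F_1$ be the lane of Lemma~\ref{lem:rooted}. Simply adding it to $F$ could alter most trajectories. Instead we let the new flow follow $F$ wherever there is room. Write $P=F/\lambda$ (with $P=0$ where $\lambda=0$) and $P_1=F_1/\lambda_1$ for the two particle kernels. The map
\[ \ell\mapsto\gamma+\min(\ell,\lambda)P+(\ell-\lambda)_+P_1\]
on row vectors is monotone and preserves $\{0\le\ell\le\lambda+\lambda_1\}$. So it has a fixed point $\ell$. Then
\[ F_2(x,y)=\min(\ell,\lambda)(x)P(x,y)+(\ell-\lambda)_+(x)P_1(x,y)\]
is a lane with source $\gamma$ at every vertex. Its sink $\tau_2$ is on $X$, has mass $\gamma N$, and is at least $\gamma$ at each point of $X$. Outside $Z=\{\ell>\lambda\}$ the kernel of $F+F_2$ equals $P$.

The function $\zeta=\min(\ell,\lambda)/\lambda$ is superharmonic for the reversed particle of $F$, and it equals $1$ on $Z$. So the trajectories of $F$ which meet $Z$ have flux at most $\sum\tau\zeta\le|\tau_2|=\gamma N$. Let $\cM_0(x,y)$ be the flux of the other trajectories from $x$ to $y$, and let $\tau_0$ be its second marginal. By Lemma~\ref{lem:series}(i), for $|\varphi|\le1$,
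\begin{equation}\label{eq:M0}
\cM_0[\varphi]\ge f\,\E|\varphi(X_{\rm out})-\varphi(X_{\rm in})|^2-4\gamma N\ge g\big(\Var_{\tau/f}\varphi-2\delta\big).
\end{equation}

\emph{Step 2: removing the error term.} We claim that there is a distribution $\mu\le2\tau/f$ such that
\begin{equation}\label{eq:mu}
g\Var_\mu u\le C\cM_0[u]\qquad\text{for all }u.
\end{equation}
Let $\xi,\xi'$ be independent with law $\tau/f$. Suppose that $u:S\to\mathbb R^N$ has $\cM_0[u]\le g$. Average \eqref{eq:M0} over $\varphi=\cos(\omega\cdot u+\vartheta)$, where $\omega$ is centred Gaussian with covariance $\delta I$ and $\vartheta$ is a uniform angle. This gives
\[ \E\big[1-e^{-\delta|u(\xi)-u(\xi')|^2/2}\big]\le5\delta.\]
So $|u(\xi)-u(\xi')|^2\le2/\delta$ with probability at least $1-8\delta$. By scaling, for every $u$ there is $w:X^2\to[0,1]$ such that
\[ \E w(\xi,\xi')\ge1-8\delta,\qquad\E\big[w(\xi,\xi')|u(\xi)-u(\xi')|^2\big]\le\frac{2}{\delta g}\cM_0[u].\]
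The second inequality is affine in $w$ and linear in the Gram matrix of $u$. By the minimax theorem, one $w$ works for all $u$.

The set $X_*=\{x:\E w(x,\xi')\ge\frac34\}$ has probability at least $1-32\delta\ge\frac12$. For $x,x'\in X_*$ we have $\E\min(w(x,\xi'),w(x',\xi'))\ge\frac12$. Therefore $|u(x)-u(x')|^2\le4e(x)+4e(x')$, where $e(x)=\E[w(x,\xi')|u(x)-u(\xi')|^2]$. So \eqref{eq:mu} holds when $\mu$ is $\tau/f$ conditioned on $X_*$.

\emph{Step 3: the final lane.} Put $\nu=\tau_2+\tau-\tau_0$, so that $|\nu|\le2\gamma N\le g$. By (L1) there is a lane $F_3$ from $4\nu$ to $4|\nu|\mu$ whose walks step from $X$ into $U$, move inside $U$ and then step back to $X$. The sum of the lanes $F$, $F_2$ and $F_3$ has congestion $O(N^{7\kappa})$ and source at least $\gamma$ everywhere.

Its kernel equals $P$ outside $Z\cup X$, so its segment measure satisfies $\cM\ge\cM_0$. The first marginal of $\cM-\cM_0$ is at least $\gamma$ outside $X$, and it equals $4\nu$ on $X$. The second marginal is at most $\nu+4|\nu|\mu$. With $a=\E_\mu u$ we conclude that
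\[ \gamma\sum_{x\notin X}|u(x)-a|^2+4\sum_x\nu(x)|u(x)-a|^2\le2\sum_x\nu(x)|u(x)-a|^2+8|\nu|\Var_\mu u+2\cM[u].\]
Since $\nu\ge\gamma$ on $X$, \eqref{eq:mu} now gives $\gamma\sum_x|u(x)-a|^2\le C\cM[u]$. By Proposition~\ref{prop:chain},
\[ \trel=O\big(N^{13\kappa}(N/k)^{4/3}\big)=O\big(N^{15\kappa}\Phi^{-4/3}\big).\]
The bound on $\tmix$ follows. \qed

\subsection{The lower bound for planar graphs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $p=\max\pi<\frac12$. Norms are now taken with respect to $\frac12(\pi,\pi)$. Write $\pi(x)T^\pm(x,y)=\frac12(c(x,y)\pm V(x,y))$. By \eqref{eq:skew}, $c$ is symmetric, $V$ is antisymmetric, $|V|\le c$ and $\sum_yc(x,y)\le2\pi(x)$. Moreover
\[ \dv V(x):=\sum_yV(x,y)=\pi(x)\big(T^{-+}(x)-T^{+-}(x)\big).\]
For any $h$, with $v=h_+-h_-$, it follows that
\begin{equation}\label{eq:energy}
c[h_+]+c[h_-]+\sum_x|\dv V(x)|\,|v(x)|^2\le C\cE(h).
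\end{equation}

\emph{The graph of streamlines.} Let $w=p^{4/3}$. Draw $G$ in the plane, with a small disc for each vertex. Orient each edge in the direction of $V$. Replace it by one or more parallel \emph{strands}, with weights at most $w$ that add up to $|V(x,y)|$. Around the disc of $x$, merge consecutive strand ends into \emph{ports} of total weight at most $2w$, all but the last having weight at least $w$. There are at most $3p/w$ ports at $x$. Join consecutive ports along the circle.

Let $q(u)$ be the net outflow at the port $u$, which we regard as a charge. While a disc has charges of both signs, choose two of opposite sign that are consecutive among the non-zero ones. Join them by a \emph{chord} whose weight is the smaller absolute charge, and cancel this amount from both. Chords do not cross, and the absolute charges left at $x$ add up to $|\dv V(x)|$. Ports, strands, arcs and chords thus form a planar graph.

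By the Koebe-Andreev-Thurston theorem (see \cite{ST}), the ports correspond to caps on the unit sphere with disjoint interiors, in such a way that adjacent ports have touching caps. Choose an interior point $g(u)$ of each cap, and let $\psi(x)$ be the point of the first port at $x$. A distribution on the sphere whose atoms are less than $\frac12$ can be centred by a M\"obius transformation \cite{DE}. We may therefore assume that $\E_\pi\psi=0$.

By comparison of areas, the diameters $d_u$ of the caps satisfy $\sum d_u^2\le16$. Let $o_x$ be the sum of $d_u$ over the ports at $x$. Then $|g(u)-\psi(x)|\le o_x$ for these ports, and $|\psi(x)-\psi(y)|\le o_x+o_y$ for $xy\in E$. By Cauchy-Schwarz,
\begin{equation}\label{eq:osc}
\sum_x\pi(x)o_x^2\le48p^2/w=48p^{2/3}.
\end{equation}

\emph{The function $\psi$ relaxes slowly.} For $\mathbb R^3$-valued $h$, the identity $T^*=RTR$ gives
\begin{align*}
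4\langle\psi,(I-T)h\rangle={}&\sum_{x,y}c(x,y)(\psi(x)-\psi(y))\cdot(h_++h_-)(x)\\
&+\sum_{V(x,y)>0}V(x,y)(\psi(y)-\psi(x))\cdot(v(x)+v(y)).
\end{align*}
After symmetrization, the first sum is $O(p^{1/3}\cE(h)^{1/2})$ by \eqref{eq:energy} and \eqref{eq:osc}. Split the second sum into strands. For a strand from $u$ at $x$ to $u'$ at $y$,
\begin{align*}
(\psi(y)-\psi(x))\cdot(v(x)+v(y))={}&(g(u')-g(u))\cdot(v(x)+v(y))\\
&+2(g(u)-\psi(x))\cdot v(x)-2(g(u')-\psi(y))\cdot v(y)\\
&+O\big((o_x+o_y)|v(x)-v(y)|\big).
\end{align*}
The third line contributes $O(p^{1/3}\cE(h)^{1/2})$ as before. The second line adds up to
\[ 2\sum_xv(x)\cdot\sum_{u\text{ at }x}q(u)(g(u)-\psi(x)).\]
The inner sum is a weighted sum of differences of $g$ along chords, plus an error of at most $|\dv V(x)|\,o_x$. The errors again contribute $O(p^{1/3}\cE(h)^{1/2})$.

It remains to bound the terms with differences of $g$ along strands and chords. Each such difference is at most $d_u+d_{u'}$. The total weight of strands and chords is $O(w)$ at a port and $O(\pi(x))$ at a vertex $x$. By Cauchy-Schwarz these terms contribute $O(w^{1/2}\|v\|)$. Altogether,
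\[ |\langle\psi,(I-T)h\rangle|\le C\big(p^{1/3}\cE(h)^{1/2}+p^{2/3}\|h\|\big).\]

Suppose that $t=\min(\trel,\tmix)$ is finite, and take $h=\sum_{n\ge0}T^n\psi$. As $\psi$ is centred and $|\psi|=1$, we have $\|h\|\le Ct$ and $\cE(h)=\langle h,\psi\rangle\le Ct$. The last display becomes $1\le C\big((p^{2/3}t)^{1/2}+p^{2/3}t\big)$, so that $t\ge cp^{-2/3}$.
\end{proof}

\end{document}
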